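\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\normdist}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{informalthm}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Convexity Proof of the Optimal Robustness-Efficiency Tradeoff for Minimum Generalized Alpha-Beta Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness and the efficiency of a minimum divergence estimator both depend on the choice of divergence. Within the generalized alpha-beta family, Roy, Basu, Ghosh and Basu identified a power function as the generating function $\psi$ that maximizes the worst-case curvature $\inf_x x\psi''(x)/\psi'(x)$ under a breakdown constraint. We prove this in a few lines, using only that a convex function lies below its chords and above its tangents. The chords settle the case $\beta>0$, the tangents settle the case $\beta=0$, and the cases of equality give uniqueness. The same inequality lets us replace the constraint by the asymptotic breakdown point itself. We also deduce the minimax variance statement, and show by examples where its original formulation needs correction.
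\end{abstract}

\section{Introduction}\label{sec:intro}

Protection against outliers usually costs some precision when the data are clean, so it is natural to look for the most precise estimator with a given amount of protection. \citet{huber1964} did this for a location parameter by a minimax argument, and \citet{hampel1974} did it under a bound on the influence function. The influence function is a local measure, however, and estimators that share it can react very differently to heavy contamination \citep{lindsay1994}. This suggests placing the constraint on the breakdown point.

Minimum divergence estimation offers many candidates. The density power divergence \citep{basu1998} and its logarithmic version are joined by the $(\phi,\gamma)$-divergences of \citet{jones2001}. \citet{ray2023} replaced the power in that family by a general function $\psi$, and \citet{roy2025} extended the construction to the generalized alpha-beta (GAB) divergences. Lower bounds on the breakdown points of minimum divergence estimators were obtained by \citet{park2004} and \citet{roy2023}.

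Building on these works, \citet{roy2026}, henceforth RBGB, asked for the best $\psi$ at a prescribed breakdown point. Their Theorem~1 treats $\beta>0$. Its proof iterates the constraint to bound the growth of $\psi$ from above, integrates a differential inequality twice to bound it from below, and compares the two rates. Their Theorem~2 treats $\beta=0$ by a separate perturbation argument involving third derivatives. We know of no other proof.

This paper replaces both arguments by one observation: if $x\psi''(x)/\psi'(x)\geq r-1$ with $r>0$, then $\psi$ is a convex function of $x^r$. The observation itself is classical. It is the comparison principle for risk aversion \citep{pratt1964}, and the same relative convexity governs the comparison of quasi-arithmetic means \citep{shisha1964}. Our contribution is to recognize the breakdown constraint as the reverse of the chord or tangent inequality for this convex function.

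\begin{informalthm}
Let $\alpha>0$, $\beta\geq0$ and $\epsilon^\ast\in(0,1/2]$. Among the generating functions that guarantee the breakdown point $\epsilon^\ast$, the worst-case curvature is maximized by $\psi^\ast(x)=(x^{\phi^\ast}-1)/\phi^\ast$, where
\begin{equation}\label{eqn:phi}
\phi^\ast=\begin{cases}
-\log(1+\beta/\alpha)/(\beta\log(1-\epsilon^\ast)), & \text{if }\beta>0,\\
-1/(\alpha\log(1-\epsilon^\ast)), & \text{if }\beta=0.
\end{cases}
\end{equation}
Hence $\psi^\ast$ is minimax for every variance criterion that decreases with the curvature.
\end{informalthm}

This solves the optimization problem of Theorem~1 of RBGB for all values of the hyperparameters, together with its counterpart for $\beta=0$. We do not prove three accompanying assertions, because they are false as printed. These are that the breakdown guarantee holds however concentrated the contamination is, that more curvature always lowers the true asymptotic variance, and that $\psi^\ast$ minimizes the third-derivative expression used for the variance in their Theorem~2. We give a counterexample to each and prove corrected statements.

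Section~\ref{sec:prelims} sets up the problem and Section~\ref{sec:optimality} states the results. The counterexamples are in Appendix~\ref{app:details} and the proofs are in Appendix~\ref{app:proofs}. The proof of the main theorem, in Appendix~\ref{app:main}, needs only the definitions of Section~\ref{sec:prelims}.

\textbf{Notation.} Throughout, $\alpha>0$, $\beta\geq 0$, $a=\alpha+\beta$ and $\epsilon^\ast\in(0,1/2]$. Integrals are taken against a common dominating measure, and $\norm{f}=(\int f^a)^{1/a}$ is assumed finite for all densities considered. We write $\E_{[f]}$ for expectation under the escort density $f^a/\norm{f}^a$. The model is $\{f_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\R^p$ open, and the true density is $g=f_{\theta^g}$. We write $\theta_j\to\partial\Theta$ if $\theta_j$ eventually leaves every compact subset of $\Theta$.

\section{Preliminaries}\label{sec:prelims}

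\subsection{The GAB Divergence Family}

A \emph{generating function} is a function $\psi\in C^2((0,\infty))$ for which $y\mapsto\psi(e^y)$ is strictly increasing and convex. Equivalently, $\psi'>0$ and the \emph{curvature}
\[
L^\psi(x)=x\psi''(x)/\psi'(x)
\]
is at least $-1$. We write $\psi(0)\in[-\infty,\infty)$ for the limit at zero. Define
\begin{equation}\label{eqn:S}
S_\psi(x,m)=\begin{cases}
\{a\psi(m^\beta x)-\alpha\psi(x)\}/\beta, & \text{if }\beta>0,\\
\psi(x)+\alpha x\psi'(x)\log m, & \text{if }\beta=0.
\end{cases}
\end{equation}
This is increasing in $m$, and $S_{A+B\psi}=A+BS_\psi$. For $\psi(x)=x^r$ we have $S_\psi(x,m)=s_r(m)x^r$, where
\begin{equation}\label{eqn:s}
s_r(m)=\begin{cases}
(am^{\beta r}-\alpha)/\beta, & \text{if }\beta>0,\\
1+\alpha r\log m, & \text{if }\beta=0.
\end{cases}
\end{equation}
The function $r\mapsto s_r(1-\epsilon^\ast)$ is strictly decreasing, and $\phi^\ast$ in Eq.~\eqref{eqn:phi} is its zero.

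Let $m_\gamma(f,q)=\{\E_{[f]}(q/f)^\gamma\}^{1/\gamma}$ for $\gamma>0$, and $m_0(f,q)=\exp\E_{[f]}\log(q/f)$. The GAB divergence of \citet{roy2025} can be written as
\begin{equation}\label{eqn:gab}
d(f,q)=\frac{1}{\alpha a}\Big\{\psi(\norm{q}^a)-S_\psi\big(\norm{f}^a,m_\beta(f,q)\big)\Big\}.
\end{equation}
The minimum GAB divergence functional at $q$ minimizes $d(f_\theta,q)$ over $\theta$. For $\beta=1$, the quantity $m_\beta$ is the ratio that \citet{kanamori2015} use to estimate the proportion of clean data.

\subsection{The Optimization Problem}\label{sec:problem}

Consider the contaminated densities $q_j=(1-\epsilon)g+\epsilon k_j$, and let $C=\limsup_j\norm{k_j}$. In their Eq.~(6.1) and~(6.5), RBGB express the requirement of a breakdown point of at least $\epsilon^\ast$, whatever the value of $x=\norm{g}^a$, as
\begin{equation}\label{eqn:constraint}
S_\psi(x,1-\epsilon^\ast)\geq c\qquad\text{for all }x>0,
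\end{equation}
with $c=\psi((C\epsilon^\ast)^a)$. Since $S_\psi(x,1-\epsilon^\ast)<\psi(x)$, no $\psi$ satisfies this when $C>0$, as one sees at $x=(C\epsilon^\ast)^a$. Their proofs remove $c$ by a translation and use only that it is a constant. The constraint therefore has two meaningful readings, and we treat both.

We call $\psi$ \emph{strongly feasible} if~\eqref{eqn:constraint} holds with $c=\psi(0)$, which is the literal constraint for $C=0$. We call it \emph{feasible} if it is strongly feasible or if~\eqref{eqn:constraint} holds with some real constant $c$.

For efficiency, let $u$ be the score function at $\theta^g$ and put
\[
P=\E_{[g]}u,\qquad Q=\E_{[g]}uu\tr,\qquad M_\ell=Q+\ell PP\tr.
\]
Whenever $M_\ell$ is inverted, we assume that the covariance matrix $M_{-1}$ is positive definite. For $\beta>0$, RBGB work with the variance formula
\begin{equation}\label{eqn:their-variance}
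M_\ell^{-1}KM_\ell^{-1},\qquad \ell=L^\psi(\norm{g}^a),
\end{equation}
where $K$ is a covariance matrix free of $\psi$. The matrix in their Eq.~(6.2), whose trace they seek to maximize, is $\norm{g}^aM_\ell$. They take the worst case over the argument of $L^\psi$, which gives the problem of maximizing $\inf_{x>0}L^\psi(x)$ subject to~\eqref{eqn:constraint}. This problem is the same for discrete, continuous and kernel-smoothed models.

\section{Optimality of efficiency and robustness}\label{sec:optimality}

\subsection{The optimal generating function}

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $\beta\geq0$ and $\epsilon^\ast\in(0,1/2]$. Every feasible generating function satisfies
\[
\inf_{x>0}L^\psi(x)\leq\phi^\ast-1.
\]
The functions $\psi^\ast(x)=A+Bx^{\phi^\ast}$, with $A\in\R$ and $B>0$, are strongly feasible and attain this bound. No other strongly feasible function attains it.
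\end{theorem}

Thus $\psi^\ast$ is optimal under either reading of the constraint. The normalization $\psi(1)=0$, $\psi'(1)=1$ gives $\psi^\ast(x)=(x^{\phi^\ast}-1)/\phi^\ast$. The uniqueness statement goes beyond RBGB, and no third derivative is needed when $\beta=0$.

\subsection{Optimality for the worst-case variance}

\begin{corollary}\label{cor:minimax}
For every continuous function $R:[-1,\infty)\to\R$,
\[
\min_{\psi\text{ feasible}}\ \sup_{x>0}R(L^\psi(x))=\min_{0\leq\phi\leq\phi^\ast}R(\phi-1).
\]
If $\phi$ attains the minimum on the right, then the strongly feasible function $(x^\phi-1)/\phi$, read as $\log x$ for $\phi=0$, attains it on the left. In particular, $\psi^\ast$ is minimax whenever $R$ is nonincreasing.
\end{corollary}

Since $M_\ell$ is nondecreasing in $\ell$, the last statement applies to $R(\ell)=-\mathrm{Trace}(M_\ell)$. This is the variance clause in Theorem~1 of RBGB. It also applies to the determinant of~\eqref{eqn:their-variance}, which for $p=1$ is that variance itself.

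\begin{remark}\label{remark:variance}
Formula~\eqref{eqn:their-variance} omits a term of the influence function. Appendix~\ref{app:variance} gives the corrected formula, which has the same form for all $\beta\geq0$. In a scale family with $a\neq1$, the corrected variance divided by $\theta^2$ is a function $R(L^\psi(x))$, and $x=\norm{f_\theta}^a$ ranges over $(0,\infty)$. Corollary~\ref{cor:minimax} then shows that a power or the logarithm is still minimax. For $a=2$, the best exponent is $\phi^\ast$ in the exponential model, but it is $\min\{\phi^\ast,256/39\}$ in the gamma model with shape $2$.
\end{remark}

\subsection{Optimality under the exact breakdown point}

RBGB derive~\eqref{eqn:constraint} only as a sufficient condition. We now show that $\psi^\ast$ remains optimal when the constraint is placed on the breakdown point itself.

To avoid questions of existence, call $\{\theta_j\}$ a \emph{minimizing sequence} if $d(f_{\theta_j},q_j)-\inf_\theta d(f_\theta,q_j)\to0$. The functional \emph{breaks down} at $\epsilon$ if some minimizing sequence has a subsequence tending to $\partial\Theta$. We consider all set-ups, consisting of a model, a true density and a contaminating sequence, with the following properties.
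\begin{enumerate}[label=(B\arabic*),ref=(B\arabic*)]
\item\label{B1} $\sup_\theta\norm{f_\theta}<\infty$, and $\int\min\{f_\theta,g\}\to0$ as $\theta\to\partial\Theta$.
\item\label{B2} $C\leq\liminf_{\theta\to\partial\Theta}\norm{f_\theta}$.
\end{enumerate}
Assumption~\ref{B1} is among the standing assumptions of RBGB. Assumption~\ref{B2} always holds when $C=0$. It is a limiting form of condition (BP5) of \citet{roy2023}, which RBGB also use for their explicit breakdown bounds. Appendix~\ref{app:B2} shows that it cannot be dropped.

\begin{proposition}\label{prop:bp}
\leavevmode
\begin{enumerate}[(i)]
\item Under Assumptions~\ref{B1}--\ref{B2}, the functional generated by $\psi^\ast$ does not break down at any $\epsilon<\epsilon^\ast$.
\item Suppose that $a\neq1$ and $\inf_xL^\psi(x)>\phi^\ast-1$. Then there are a set-up satisfying Assumptions~\ref{B1}--\ref{B2} and an $\epsilon<\epsilon^\ast$ for which every minimizing sequence tends to $\partial\Theta$.
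\end{enumerate}
\end{proposition}

For $a\neq1$, therefore, $\psi^\ast$ maximizes $\inf_xL^\psi(x)$ among all generating functions whose asymptotic breakdown point is at least $\epsilon^\ast$ in every such set-up. For $a=1$ there is nothing to choose: $\norm{f_\theta}=1$, so by Eq.~\eqref{eqn:gab} all generating functions define the same estimator.

\section{Conclusion}

A generating function with at least the curvature of $x^{\phi^\ast}$ is convex in $x^{\phi^\ast}$, while the breakdown constraint asks for the opposite inequality. This accounts for the optimality of the extended $(\phi,\gamma)$-divergence and for the value of $\phi^\ast$. The largest admissible exponent is free of the model. Whether that exponent also gives the smallest true variance depends on the model.

\appendix

\section{Additional Technical Details}\label{app:details}

This appendix supports Remark~\ref{remark:variance} and gives the three counterexamples announced in Section~\ref{sec:intro}. It is not used in Appendix~\ref{app:proofs}.

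\subsection{Concentrated contamination}\label{app:B2}

Take $\alpha=\beta=1$, $f_\theta=\normdist(\theta,1)$, $g=f_0$ and $k_j=\normdist(j,\tau^2)$ with $0<\tau<1$. These satisfy the breakdown assumptions (BP1)--(BP4) of RBGB. For every $\psi$, the functional maximizes
\[
\sqrt{2\pi}\int f_\theta q_j=\frac{1-\epsilon}{\sqrt2}\,e^{-\theta^2/4}+\frac{\epsilon}{\sqrt{1+\tau^2}}\,e^{-(\theta-j)^2/(2+2\tau^2)}.
\]
For $\epsilon$ slightly below $1/2$, the second peak is the higher one, so the maximizer tends to infinity. Hence no generating function attains $\epsilon^\ast=1/2$ in this set-up.

\subsection{Form of the asymptotic variance}\label{app:variance}

We assume here that derivatives may be taken under the integral sign. With $f=f_\theta$, $z=\norm{f}^a$ and $u_\theta=\nabla\log f_\theta$, the estimating function $U(\theta,q)=-\nabla_\theta d(f_\theta,q)$ is
\[
U(\theta,q)=\begin{cases}
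\beta^{-1}\big\{\psi'(\int f^\alpha q^\beta)\int f^\alpha q^\beta u_\theta-\psi'(z)\int f^au_\theta\big\}, & \text{if }\beta>0,\\[2pt]
\int f^\alpha\big\{\psi'(z)u_\theta+\psi''(z)\int f^\alpha u_\theta\big\}\log(q/f), & \text{if }\beta=0.
\end{cases}
\]
Put $x=\norm{g}^a$, $\ell=L^\psi(x)$ and $W_\ell=g^{a-1}(u+\ell P)$. In both cases, the derivative of $U$ in $q$ at $(\theta^g,g)$, in the direction $\eta$, is $\psi'(x)\int W_\ell\,\eta$. Differentiating the identity $U(\theta,f_\theta)=0$ then shows that the derivative in $\theta$ is $-\psi'(x)xM_\ell$. The influence function is therefore $(xM_\ell)^{-1}(W_\ell-\E_gW_\ell)$, in agreement with Proposition~2 of RBGB. Its covariance is
\begin{equation}\label{eqn:true-variance}
v(\ell)=x^{-2}M_\ell^{-1}\var_g(W_\ell)M_\ell^{-1}.
\end{equation}
This is the asymptotic variance of any asymptotically linear estimator with that influence function, such as the usual plug-in estimator for $\beta=1$. Formula~\eqref{eqn:their-variance} has $W_0$ in place of $W_\ell$, because it leaves out the sampling fluctuation in the argument of $\psi'$.

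Let $a=2$. For $f_\theta(y)=\theta e^{-\theta y}$ at $\theta=1$, we have $x=P=Q=1/2$ and $\var_g(W_\ell)=(53+42\ell+9\ell^2)/432$. Thus
\[
v(\ell)=\frac{4}{27}\Big(9+\frac{6}{\ell+2}+\frac{5}{(\ell+2)^2}\Big),
\]
which is decreasing. For $f_\theta(y)=\theta^2ye^{-\theta y}$ at $\theta=1$, we have $x=1/4$, $P=1/2$, $Q=1$ and $\var_g(W_\ell)=(781+282\ell+45\ell^2)/15552$. Thus
\[
v(\ell)=\frac{4}{243}\Big(45-\frac{78}{\ell+4}+\frac{373}{(\ell+4)^2}\Big),
\]
which decreases until $\ell+1=256/39$ and increases afterwards.

For example, $\alpha=\beta=1$ and $\epsilon^\ast=0.05$ give $\phi^\ast\approx13.513$ and $v\approx0.686$ in the second model, whereas the feasible exponent $256/39$ gives $v\approx0.674$. Table~1 of RBGB reports $0.047$ for this case, which is below the Cram\'er--Rao bound of $1/2$.

\subsection{The third-derivative criterion for $\beta=0$}

Theorem~2 of RBGB concerns $\sup_xV^\psi(x)/x^2$, where for $p=1$
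\[
V^\psi=\frac{A_1\xi_1^2+2A_2\xi_1+A_3}{(B_1\xi_2+B_2\xi_1-B_2)^2},\qquad \xi_1=\frac{\psi''}{\psi'},\quad \xi_2=\frac{\psi'''}{\psi'},
\]
and the $A_i$ and $B_i$ are treated as constants. This is not the variance~\eqref{eqn:true-variance}, which does not involve $\psi'''$.

Nor does $\psi^\ast$ minimize it in general. Suppose that the numerator is positive for all $\xi_1$ and that $B_1,B_2>0$. This is so for the geometric model with $\alpha=2$: the numerator is a nonzero variance, and $4B_1=z'(\theta)^2$, $4B_2=z''(\theta)$ with $z(\theta)=\norm{f_\theta}^2=(1-\theta)/(1+\theta)$. For $\psi(x)=x^\phi$,
\[
\frac{V^\psi(x)}{x^2}=\frac{A_1(\phi-1)^2+2A_2(\phi-1)x+A_3x^2}{\{B_2x^2-B_2(\phi-1)x+B_1(\phi-1)(2-\phi)\}^2}.
\]
Let $\phi_1\in(1,2)$ solve $B_2(\phi-1)=4B_1(2-\phi)$. For $1<\phi<\phi_1$ the denominator has no real zero, so the supremum is finite. At $\phi=\phi_1$ it has a positive zero, so the supremum tends to infinity as $\phi\uparrow\phi_1$. If $\phi^\ast$ is just below $\phi_1$, a smaller exponent is feasible and does strictly better.

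\section{Proofs of the results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The function $\psi^\ast$ has curvature $\phi^\ast-1$, and $S_{\psi^\ast}(x,1-\epsilon^\ast)=A=\psi^\ast(0)$ by Eq.~\eqref{eqn:s}. So it is strongly feasible and attains the bound.

Now let $\psi$ be any generating function with $r:=1+\inf_xL^\psi(x)\geq\phi^\ast$, and write $\psi(x)=h(x^r)$. At $t=x^r$,
\[
th''(t)/h'(t)=\{1+L^\psi(x)-r\}/r\geq0.
\]
So $h$ is strictly increasing and convex. In particular, it is unbounded above and has a finite limit at zero, which we may take to be $0$. The chord and tangent inequalities
\[
h(m^{\beta r}t)\leq m^{\beta r}h(t)\quad(0<m\leq1),\qquad th'(t)\geq h(t)
\]
say that $\psi(m^\beta x)\leq m^{\beta r}\psi(x)$ and $x\psi'(x)\geq r\psi(x)$. Substituting in Eq.~\eqref{eqn:S} gives
\begin{equation}\label{eqn:key}
S_\psi(x,m)\leq s_r(m)\,\psi(x)\qquad(x>0,\ 0<m\leq1).
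\end{equation}

Take $m=1-\epsilon^\ast$. If $r>\phi^\ast$, the right-hand side is negative and tends to $-\infty$ as $x\to\infty$, so $\psi$ is not feasible. If $r=\phi^\ast$, the right-hand side is $0$. Strong feasibility then forces equality for every $t$ in the chord inequality ($\beta>0$) or the tangent inequality ($\beta=0$). Either equality makes the convex function $h$ linear on $[0,t]$, so $\psi(x)=Bx^{\phi^\ast}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
If $\psi$ is feasible, then $\phi=1+\inf_xL^\psi(x)$ lies in $[0,\phi^\ast]$ by Theorem~\ref{thm:main}, and $\sup_xR(L^\psi(x))\geq R(\phi-1)$ by continuity. Conversely, for $\phi\in[0,\phi^\ast]$, the function $(x^\phi-1)/\phi$ has constant curvature $\phi-1$. It is strongly feasible because $s_\phi(1-\epsilon^\ast)\geq0$ when $\phi>0$, and because $\log 0=-\infty$ when $\phi=0$.
\end{proof}

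\subsection{Proof of Proposition~\ref{prop:bp}}

\begin{proof}
Following \citet{park2004}, \citet{roy2023} and RBGB, we compare the objective in the interior of $\Theta$ with the objective near the boundary. By Eq.~\eqref{eqn:gab}, a minimizing sequence maximizes
\[
H_j(\theta)=S_\psi\big(\norm{f_\theta}^a,m_\beta(f_\theta,q_j)\big)
\]
up to $o(1)$. Fix $\gamma\in(\beta,a)$. The power mean inequality gives
\begin{equation}\label{eqn:means}
m_\beta(f,q)\leq m_\gamma(f,q)\leq\norm{q}/\norm{f}.
\end{equation}
For $\delta>0$ and $q,q'\geq0$, we have $q+q'\leq\max\{(1+\delta)q,(1+1/\delta)q'\}$, and hence
\begin{equation}\label{eqn:split}
m_\gamma(f,q+q')^\gamma\leq(1+\delta)^\gamma m_\gamma(f,q)^\gamma+(1+1/\delta)^\gamma m_\gamma(f,q')^\gamma.
\end{equation}
So adding a term whose $m_\gamma$ tends to zero does not increase the limit superior of $m_\gamma$.

\medskip
\noindent\textbf{\underline{Part (i)}:} Take $\psi(x)=x^{\phi^\ast}$ and $\epsilon<\epsilon^\ast$. Suppose, after passing to a subsequence, that a minimizing sequence satisfies $\theta_j\to\partial\Theta$. Put $z_j=\norm{f_{\theta_j}}^a$ and $\rho_j=m_\beta(f_{\theta_j},q_j)$. Since $q_j\geq(1-\epsilon)g$,
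\[
\liminf_j z_j^{\phi^\ast}s_{\phi^\ast}(\rho_j)\geq\liminf_jH_j(\theta^g)\geq\norm{g}^{a\phi^\ast}s_{\phi^\ast}(1-\epsilon)>0.
\]
Thus $\rho_j>1-\epsilon^\ast\geq1/2$ for large $j$. Also, $z_j$ is bounded away from zero. Indeed, Eq.~\eqref{eqn:means} gives $\rho_j\leq Dz_j^{-1/a}$ with $D=\sup_j\norm{q_j}<\infty$, and $z^{\phi^\ast}s_{\phi^\ast}(Dz^{-1/a})\to0$ as $z\to0$ because $\beta<a$.

For $\delta\in(0,1)$, let $E_j=\{f_{\theta_j}>\delta g\}$. By Assumption~\ref{B1}, $\int_{E_j}g\leq\delta^{-1}\int\min\{f_{\theta_j},g\}\to0$, and so $\int_{E_j}g^a\to0$ by absolute continuity. H\"older's inequality on $E_j$ gives
\[
z_j\,m_\gamma(f_{\theta_j},g)^\gamma=\int f_{\theta_j}^{a-\gamma}g^\gamma\leq\delta^{a-\gamma}\norm{g}^a+\norm{f_{\theta_j}}^{a-\gamma}\Big(\int_{E_j}g^a\Big)^{\gamma/a}.
\]
Letting $j\to\infty$ and then $\delta\to0$, we get $m_\gamma(f_{\theta_j},g)\to0$. Now Eq.~\eqref{eqn:means}--\eqref{eqn:split} and Assumption~\ref{B2} yield
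\[
\limsup_j\rho_j\leq\epsilon\limsup_j\norm{k_j}/\norm{f_{\theta_j}}\leq\epsilon<1/2,
\]
a contradiction.

\medskip
\noindent\textbf{\underline{Part (ii)}:} Let $r=1+\inf_xL^\psi(x)>\phi^\ast$ and normalize $\psi(0)=0$, so that~\eqref{eqn:key} holds. Choose $\epsilon$ and $m$ with $1-\epsilon^\ast<1-\epsilon<m<1$ and $s_r(m)<0$. Choose $\kappa$ with $|\kappa|\leq1/4$ and $0<\kappa(a-1)\leq(a-\gamma)/2$. On $\Theta=\R$, take
\[
f_\theta=\normdist(\theta,\sigma^2),\qquad \sigma=(1+\theta^2)^\kappa,\qquad g=f_0,\qquad k_j=f_j.
\]
Then $\norm{f_\theta}^a=\sigma^{1-a}\norm{g}^a$ is bounded. As $|\theta|\to\infty$, it tends to zero and $|\theta|/\sigma\to\infty$. Hence Assumptions~\ref{B1}--\ref{B2} hold with $C=0$.

With $w=(a-\gamma+\gamma\sigma^2)/a$, a Gaussian integral gives
\[
m_\gamma(f_\theta,g)=\sigma w^{-1/(2\gamma)}\exp\{-(a-\gamma)\theta^2/(2aw)\}.
\]
Here $\sigma^{2\gamma/a}\leq w\leq\sqrt{1+\theta^2}$, by the arithmetic-geometric mean inequality and $|\kappa|\leq1/4$. Using $\log(1+t)\leq t/\sqrt{1+t}$ for $t\geq0$, we obtain
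\[
a\log m_\gamma(f_\theta,g)\leq\kappa(a-1)\log(1+\theta^2)-\frac{(a-\gamma)\theta^2}{2\sqrt{1+\theta^2}}\leq0.
\]

Along any bounded sequence $\theta_j$, the norms $\norm{f_{\theta_j}}$ are bounded away from zero while $\norm{k_j}\to0$. By Eq.~\eqref{eqn:means}--\eqref{eqn:split}, $\limsup_jm_\beta(f_{\theta_j},q_j)\leq1-\epsilon<m$. Inequality~\eqref{eqn:key} then gives
\[
\limsup_jH_j(\theta_j)\leq s_r(m)\inf_j\psi(\norm{f_{\theta_j}}^a)<0.
\]
On the other hand, $q_j\geq\epsilon f_j$, so $H_j(j)\geq S_\psi(\norm{f_j}^a,\epsilon)\to0$. For $\beta=0$, this limit uses $0<z\psi'(z)\leq\psi(ez)-\psi(z)\to0$ as $z\to0$, which follows from the convexity of $\psi(e^y)$. Hence no minimizing sequence has a bounded subsequence.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Basu et~al.(1998)]{basu1998}
A.~Basu, I.~R. Harris, N.~L. Hjort, and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85:549--559, 1998.

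\bibitem[Hampel(1974)]{hampel1974}
F.~R. Hampel. The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69:383--393, 1974.

\bibitem[Huber(1964)]{huber1964}
P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101, 1964.

\bibitem[Jones et~al.(2001)]{jones2001}
M.~C. Jones, N.~L. Hjort, I.~R. Harris, and A.~Basu. A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88:865--873, 2001.

\bibitem[Kanamori and Fujisawa(2015)]{kanamori2015}
T.~Kanamori and H.~Fujisawa. Robust estimation under heavy contamination using unnormalized models. \emph{Biometrika}, 102:559--572, 2015. See also arXiv:1311.5301.

\bibitem[Lindsay(1994)]{lindsay1994}
B.~G. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Annals of Statistics}, 22:1081--1114, 1994.

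\bibitem[Park and Basu(2004)]{park2004}
C.~Park and A.~Basu. Minimum disparity estimation: asymptotic normality and breakdown point results. \emph{Bulletin of Informatics and Cybernetics}, 36:19--33, 2004.

\bibitem[Pratt(1964)]{pratt1964}
J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 32:122--136, 1964.

\bibitem[Ray et~al.(2023)]{ray2023}
S.~Ray, S.~Pal, S.~K. Kar, and A.~Basu. Characterizing the functional density power divergence class. \emph{IEEE Transactions on Information Theory}, 69, 2023. arXiv:2105.06094.

\bibitem[Roy et~al.(2023)]{roy2023}
S.~Roy, A.~Sarkar, A.~Ghosh, and A.~Basu. Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466, 2023; revised 2025.

\bibitem[Roy et~al.(2025)]{roy2025}
S.~Roy, S.~Basu, A.~Ghosh, and A.~Basu. Characterization of generalized alpha-beta divergences and associated entropy measures. arXiv:2507.04637, 2025.

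\bibitem[Roy et~al.(2026)]{roy2026}
S.~Roy, S.~Basu, A.~Ghosh, and A.~Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.

\bibitem[Shisha and Cargo(1964)]{shisha1964}
O.~Shisha and G.~T. Cargo. On comparable means. \emph{Pacific Journal of Mathematics}, 14:1053--1058, 1964.

\end{thebibliography}
\end{document}
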